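\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{notation}[thm]{Notation}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Loop-Free Depth $l$ Determines the Eigenvalue Counts of Networked Weighted Least Squares to Within $O(n/l)$, at Any Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian belief propagation solves the distributed weighted least-squares (WLS) problem exactly on acyclic networks. On a cyclic network it works, in effect, on an infinite acyclic graph obtained by unfolding the loops. The known bounds on the resulting error decay with the loop-free depth, but they degenerate as the signal-to-noise ratio (SNR) grows. We prove a bound that has no such dependence and that covers the whole spectrum of the error covariance. Consider a network with pairwise joint measurements, full-rank self measurements and total state dimension $n$, in which every node has loop-free depth at least $l\geq1$. For every threshold, the number of eigenvalues of the centralized information matrix below it differs by at most $16n/l$ from the count given by the acyclic graph. The bound does not depend on the SNR, the node degrees or the dimensions of the individual states, and the order $n/l$ is optimal. It holds for every real symmetric block matrix supported on such a graph. The acyclic count is recovered from the converged messages of the same algorithm, run with a complex shift. We also show that the converged messages underestimate the log-determinant of the information matrix by at most $25n/l$. Both results follow from a degree-free inequality for the eigenvalues of the matrix that propagates the state estimates.
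\end{abstract}

\noindent\textit{Key words:} Distributed estimation, Weighted least squares, Gaussian belief propagation, Eigenvalue distribution.

\section{Introduction}\label{sec:intro}

Power grids, clock networks and large sensor fields produce measurements that each involve only a few nearby nodes. Collecting them in one place is often impractical. One then wants each node to estimate its own state by exchanging messages with its neighbours, and one wants the network to be able to assess the quality of the result.

For the static weighted least-squares (WLS) problem, the algorithm of Tai et al.~\cite{Tai} is exact after finitely many steps when the network is acyclic. It is a form of Gaussian belief propagation~\cite{MSFS,WF}. For cyclic networks, Marelli and Fu~\cite{MF} use iterative matrix inversion, which is exact asymptotically. The acyclic algorithm can also be run on a cyclic network. Its information matrices then converge~\cite{Du}, and its estimates are exact whenever they converge~\cite{WF}. The uncertainty it reports, however, is that of an infinite acyclic graph obtained by unfolding the loops. The basic accuracy question is how well this graph represents the real network.

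Sui, Marelli, Fu and Lu~\cite{Sui} proposed to answer this question in terms of the \emph{loop-free depth}, the radius up to which the neighbourhood of a node contains no cycle. They proved that the mismatch with centralized WLS decays exponentially in this depth, under a condition that limits the node degrees and the signal-to-noise ratio (SNR) of the joint measurements. The analysis is continued in~\cite{MSFS} under a dominance assumption. These arguments show that the boundary of the acyclic neighbourhood has little influence on its centre. They give no information when the joint measurements are so precise that this influence persists. This leaves open what the loop-free depth guarantees by itself.

We study this question for the spectrum of the centralized information matrix $J$. The reciprocals of its eigenvalues are the principal variances of the WLS error. They determine the mean-square error, the volume of the confidence ellipsoid and the number of poorly estimated directions.

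The eigenvalue distribution of a graph without short cycles is usually compared with that of its unfolding by matching moments~\cite{McKay}. This resolves the spectrum at a scale of order $\|J\|/l$, where $l$ is the loop-free depth. It gives eigenvalue counts to order $n/l$ for unweighted regular graphs, and more generally with a constant that depends on an upper bound for the limiting density~\cite{Geisinger,Sodin}. With general weights there is no such upper bound. At high SNR, all the poorly estimated directions can lie far below the scale $\|J\|/l$. For the finite covers of one fixed network, convergence of the normalized counts follows from approximation theorems for $L^2$-invariants~\cite{Jaikin,Luck}, but these do not give a rate that is uniform in the weights.

Our main result, Theorem~\ref{thm:main}, gives such a rate. If every node has loop-free depth at least $l\geq1$, then the eigenvalue counting functions of the network and of the acyclic graph differ by at most $16n/l$ at every threshold, where $n$ is the total state dimension. Under the same hypothesis, $\log\det J$ exceeds the value given by the converged messages by at most $25n/l$. No other parameter enters, and a ring shows that the order $n/l$ is optimal in both bounds. These are statements about the network as a whole, and the first one has no analogue at a single node (Section~\ref{sec:examples}). The closest weight-independent result that we know of is the optimal girth-dependent bound of Dong and Jain~\cite{DJ} for the Bethe approximation of the permanent of a nonnegative matrix.

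The proof starts from known ingredients. Running belief propagation with a complex shift is the cavity method for spectral densities~\cite{Rogers}. The ratio between the true determinant and its acyclic approximation is $\det(I-B)$, where $B$ is a weighted non-backtracking matrix~\cite{Anan,JCC,WaFu}. Here $B$ is the matrix that propagates the state estimates. Its weights satisfy a conservation law, used in~\cite{AS}; a related inequality for the present algorithm is \cite[Lemma~5]{MSFS}.

The new step is Theorem~\ref{thm:modes}. It bounds quadratic sums over the eigenvalues of $B$ by $4n$ times the squared norm of their coefficients, although the dimension of $B$ can be much larger than $n$. The idea of rescaling a matrix and then counting with its Frobenius norm also underlies the rank bounds for design matrices~\cite{DGOS}. We pass from Theorem~\ref{thm:modes} to $\log\det(I-B)$ by an argument in the spirit of Erd\H{o}s and Tur\'an~\cite{ET}.

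Section~\ref{sec:formulation} states the problem and the algorithm. Section~\ref{sec:graph} describes the acyclic graph, and Section~\ref{sec:prelim} collects the identities we need. Sections~\ref{sec:matrix} and~\ref{sec:estimate} treat the information matrix and the estimate recursion, respectively. Section~\ref{sec:examples} gives examples of sharpness, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the Appendix.

\section{Problem Formulation}\label{sec:formulation}

We use the model of~\cite{Sui}. Let $\mathcal G$ be a finite simple graph. Node $i$ has neighbour set $\mathcal N_i$, degree $d_i$ and an unknown state $x_i\in\mathbb R^{n_i}$, and $n=\sum_in_i$. Each node has a self measurement and each edge has a joint measurement:
\begin{equation}\label{eq:model}
z_i=C_ix_i+v_i,\qquad z_{ij}=C_{ij}x_i+C_{ji}x_j+v_{ij}.
\end{equation}
The noises are independent and have zero mean, with covariances $R_i>0$ and $R_{ij}=R_{ji}>0$. Put
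\[
S_i=C_i^TR_i^{-1}C_i,\qquad S_{ij}=C_{ij}^TR_{ij}^{-1}C_{ij}.
\]

\begin{notation}
We write $A^T$ for the transpose, $A^*$ for the conjugate transpose, and $\Im A=(A-A^*)/(2\mathrm i)$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. The principal logarithm is $\Log$, and $\mathbb C^+=\{\zeta:\Im\zeta>0\}$. A matrix with $\Im A<0$ has its eigenvalues in the open lower half-plane, so $A^{-1}$ and $\Log A$ are defined. Eigenvalues are counted with algebraic multiplicity.
\end{notation}

The following assumption is in force throughout. It makes the algorithm well defined. Our bounds do not depend on how small the matrices $S_i$ are.

\begin{assumption}\label{asu}
$S_i>0$ for every node $i$.
\end{assumption}

The error covariance of centralized WLS is $J^{-1}$, where the information matrix $J$ has blocks
\[
J_{ii}=S_i+\sum_{j\in\mathcal N_i}S_{ij},\qquad J_{ij}=C_{ij}^TR_{ij}^{-1}C_{ji}\quad(j\in\mathcal N_i),
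\]
and zero blocks elsewhere. Let $\lambda_1\leq\dots\leq\lambda_n$ be its eigenvalues, and let
\[
F(t)=\#\{k:\lambda_k\leq t\}.
\]
For $t>0$, this is the number of principal directions in which the error variance is at least $1/t$.

Algorithm~\ref{alg} has a parameter $\zeta\in\mathbb C^+\cup\{0\}$. For $\zeta=0$ it is the algorithm of~\cite{Sui,Tai}. For $\zeta\in\mathbb C^+$, the only change is that each node subtracts $\zeta I$ from its self information.

\begin{algorithm}[t]
\caption{Distributed WLS with shift $\zeta$.}\label{alg}
Start from $Q_{j\to i}(0)=0$ and $\alpha_{j\to i}(0)=0$. At step $N\geq1$, node $i$ forms
\[
Q_i(N)=S_i-\zeta I+\sum_{j\in\mathcal N_i}Q_{j\to i}(N-1),\qquad
\alpha_i(N)=C_i^TR_i^{-1}z_i+\sum_{j\in\mathcal N_i}\alpha_{j\to i}(N-1),
\]
and outputs $\hat x_i(N)=Q_i(N)^{-1}\alpha_i(N)$ and $\Sigma_i(N)=Q_i(N)^{-1}$. For each $j\in\mathcal N_i$ it sets
\begin{gather*}
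Q_{i\setminus j}=Q_i(N)-Q_{j\to i}(N-1),\qquad \alpha_{i\setminus j}=\alpha_i(N)-\alpha_{j\to i}(N-1),\\
R_{i\to j}=R_{ij}+C_{ij}Q_{i\setminus j}^{-1}C_{ij}^T,
\end{gather*}
and sends
\[
Q_{i\to j}(N)=C_{ji}^TR_{i\to j}^{-1}C_{ji},\qquad
\alpha_{i\to j}(N)=C_{ji}^TR_{i\to j}^{-1}\big(z_{ij}-C_{ij}Q_{i\setminus j}^{-1}\alpha_{i\setminus j}\big).
\]
\end{algorithm}

\begin{defn}[\cite{Sui}]
The loop-free depth $l_i$ of node $i$ is the supremum of the integers $r$ for which the nodes within distance $r$ of $i$ induce an acyclic subgraph.
\end{defn}

All nodes have loop-free depth at least $l$ exactly when $\mathcal G$ has no cycle of length $2l+1$ or less. Our aim is to find how accurately the converged messages determine $F$ under this hypothesis alone.

\section{Graph Representation}\label{sec:graph}

A walk is \emph{non-backtracking} if it never reverses the edge it has just crossed. The acyclic graph $\mathcal A_i$ has one node for each non-backtracking walk from $i$. Each walk is joined to its extensions by one edge, and the walk of length zero is the root. This is the acyclic representation used in~\cite{Sui,WF}, also known as the universal cover.

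We give each node and edge of $\mathcal A_i$ the block of $J$ that belongs to the corresponding node or edge of $\mathcal G$. The result is a bounded self-adjoint operator $\tilde J_i$ on the square-summable vectors on $\mathcal A_i$. The joint measurements contribute positive semi-definite terms. Hence $\tilde J_i\geq s_0I$, where $s_0>0$ is the least of the eigenvalues of all the $S_j$.

Let $\tilde\mu_i$ be the trace of the root block of the spectral measure of $\tilde J_i$, and put
\[
\tilde\mu=\sum_i\tilde\mu_i,\qquad \tilde F(t)=\tilde\mu\big((-\infty,t]\big).
\]
The measure $\tilde\mu$ has total mass $n$. We call $\tilde F$ the \emph{acyclic count}. It equals $F$ when $\mathcal G$ is acyclic.

For $j\in\mathcal N_i$, let $\tilde J_{i\to j}$ be the restriction of $\tilde J_i$ to the walks that do not begin with the edge $(i,j)$. For $\zeta\in\mathbb C^+\cup\{0\}$, define $X_i^{-1}$ and $X_{i\to j}^{-1}$ as the root blocks of $(\tilde J_i-\zeta I)^{-1}$ and $(\tilde J_{i\to j}-\zeta I)^{-1}$. These blocks are invertible, since they are positive definite at $\zeta=0$ and have positive definite imaginary part on $\mathbb C^+$. They are complex symmetric, analytic on $\mathbb C^+$ and continuous at $0$. Put $Y_{i\to j}=J_{ji}X_{i\to j}^{-1}J_{ij}$. Taking Schur complements at the root gives
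\begin{equation}\label{eq:fixed}
X_i=J_{ii}-\zeta I-\sum_{j\in\mathcal N_i}Y_{j\to i},\qquad X_{i\to j}=X_i+Y_{j\to i}.
\end{equation}
For $\zeta\in\mathbb C^+$ we have $\Im Y_{i\to j}\geq0$, $\Im X_i<0$ and $\Im X_{i\to j}<0$.

These are the quantities that the algorithm computes.

\begin{lem}\label{lem:conv}
For $\zeta\in\mathbb C^+\cup\{0\}$, Algorithm~\ref{alg} is well defined, $Q_i(N)\to X_i$ and $Q_{j\to i}(N)\to S_{ij}-Y_{j\to i}$. The update of the vectors $\alpha_{i\to j}$ is affine, and its linear part converges to the matrix $B=B(\zeta)$ given by
\begin{equation}\label{eq:B}
(B\alpha)_{i\to j}=-J_{ji}X_{i\to j}^{-1}\sum_{k\in\mathcal N_i\setminus j}\alpha_{k\to i}.
\end{equation}
\end{lem}

\section{Preliminaries}\label{sec:prelim}

For each edge, define
\[
Z_{ij}=\begin{bmatrix}X_{i\to j}&J_{ij}\\ J_{ji}&X_{j\to i}\end{bmatrix}.
\]
The \emph{Bethe log-determinant} is
\begin{equation}\label{eq:Phi}
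\Phi(\zeta)=\sum_{\text{edges }(i,j)}\tr\Log Z_{ij}-\sum_i(d_i-1)\tr\Log X_i .
\end{equation}
By Lemma~\ref{lem:conv}, each term is available locally once the information matrices have converged.

It is convenient to work with $T=B^T$. We write the entry of a vector at position $j\to i$ as $m_{ij}\in\mathbb C^{n_i}$. Then
\begin{equation}\label{eq:T}
(Tm)_{ik}=\sum_{j\in\mathcal N_i\setminus k}\rho_{ij}m_{ji},\qquad \rho_{ij}=-X_{i\to j}^{-1}J_{ij}.
\end{equation}
Thus $T$ carries the entry on a directed edge $(j,i)$ to the directed edges $(i,k)$ with $k\neq j$. Since $\Im(X^{-1})=-(X^{-1})^*(\Im X)X^{-1}$, we have the conservation law
\begin{equation}\label{eq:flux}
\rho_{ij}^*\,(-\Im X_{i\to j})\,\rho_{ij}=\Im Y_{i\to j}.
\end{equation}

The next lemma consists of known identities; see~\cite{BBGSS,Watanabe} for the first and~\cite{Anan,JCC,WaFu} for the second. We include short proofs in our notation.

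\begin{lem}\label{lem:det}
For $\zeta\in\mathbb C^+$,
\[
\Phi(\zeta)=\int\Log(x-\zeta)\,d\tilde\mu(x),\qquad
\det(J-\zeta I)=e^{\Phi(\zeta)}\det\big(I-B(\zeta)\big).
\]
\end{lem}

To count eigenvalues we need the logarithm of the second identity, with no unknown multiple of $2\pi\mathrm i$. The following lemma provides it.

\begin{lem}\label{lem:branch}
For $\zeta\in\mathbb C^+$, none of the eigenvalues $\nu_s$ of $B(\zeta)$ lies in $[1,\infty)$, and
\[
\tr\Log(J-\zeta I)-\Phi(\zeta)=\sum_s\Log(1-\nu_s).
\]
\end{lem}

\section{Accuracy Analysis for the Spectrum of the Information Matrix}\label{sec:matrix}

We state the main theorem and two corollaries in Section~\ref{sub:main}, and prove them in Sections~\ref{sub:proof} and~\ref{sub:cor}.

\subsection{Main Result}\label{sub:main}

\begin{thm}\label{thm:main}
Suppose that every node has loop-free depth at least $l\geq1$. Then
\begin{equation}\label{eq:main}
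\sup_{t\in\mathbb R}|F(t)-\tilde F(t)|\leq\frac{16n}{l}.
\end{equation}
Moreover, for every $\zeta\in\mathbb C^+\cup\{0\}$,
\begin{align}
\big|\Im\tr\Log(J-\zeta I)-\Im\Phi(\zeta)\big|&\leq\frac{16\pi n}{l},\label{eq:im}\\
\log|\det(J-\zeta I)|-\Re\Phi(\zeta)&\leq\frac{25n}{l}.\label{eq:re}
\end{align}
In particular, $\log\det J\leq\Phi(0)+25n/l$.
\end{thm}

\begin{rem}\label{rem:sym}
Inequality~\eqref{eq:main} holds for every real symmetric block matrix $M$ whose off-diagonal blocks are supported on the edges of $\mathcal G$, whether or not $M$ is definite. To see this, orient each edge and take $C_{ij}=I$, $C_{ji}=M_{ij}$ and $R_{ij}=I$. For large $c$, the matrices $S_i=M_{ii}+cI-\sum_jS_{ij}$ are positive definite, and the resulting network has $J=M+cI$.
\end{rem}

\begin{rem}
The error in~\eqref{eq:main} affects the index of an eigenvalue and not its size. Let $\tilde\lambda(s)=\inf\{t:\tilde F(t)\geq s\}$ and $\delta=16n/l$. Then
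\[
\tilde\lambda(k-\delta)\leq\lambda_k\leq\tilde\lambda(k+\delta)\qquad(\delta<k\leq n-\delta).
\]
This holds however many orders of magnitude the principal variances $1/\lambda_k$ span. Also,
\[
-\frac1\pi\Im\tr\Log\big(J-(t+\mathrm i\eta)I\big)=\sum_k\Big(\frac12+\frac1\pi\arctan\frac{t-\lambda_k}{\eta}\Big)
\]
is the count $F(t)$ smoothed at resolution $\eta$. By~\eqref{eq:im}, the sum of local terms $-\Im\Phi(t+\mathrm i\eta)/\pi$ gives it to within $16n/l$ for every $\eta>0$. The number of steps needed for the messages to converge does depend on $\eta$ and on the network.
\end{rem}

Nodes that lie near short cycles can be charged separately.

\begin{cor}\label{cor:short}
For every network and every $l\geq1$,
\[
\sup_t|F(t)-\tilde F(t)|\leq\frac{16n}{l}+\sum_{i:\,l_i<l}n_i .
\]
\end{cor}

Theorem~\ref{thm:main} holds in all local coordinates, so it also controls the covariance mismatch studied in~\cite{Sui}, summed over the nodes.

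\begin{cor}\label{cor:cov}
Suppose that every node has loop-free depth at least $l\geq1$. Let $\Sigma_i=\lim_N\Sigma_i(N)$ for $\zeta=0$, and let $\mathrm{Cov}_i^{\mathrm{WLS}}=[J^{-1}]_{ii}$. Then
\[
\sum_i\big\|S_i^{1/2}(\mathrm{Cov}_i^{\mathrm{WLS}}-\Sigma_i)S_i^{1/2}\big\|_1\leq\frac{32n}{l}.
\]
\end{cor}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proof}

By Lemma~\ref{lem:branch}, we have to bound $\sum_s\Log(1-\nu_s)$. The power series of the logarithm cannot be used, because $B$ may have eigenvalues on or outside the unit circle. We use instead a polynomial approximation whose error is controlled in the whole slit plane. Define
\begin{equation}\label{eq:q}
q(u)=\sum_{k=1}^lc_ku^k,\qquad c_k=\frac{2k}{l(l+1)},\qquad \kappa=\sum_{k=1}^lkc_k=\frac{2l+1}{3},
\end{equation}
and
\[
E(\nu)=\int_0^1|q(r\nu)|^2\,\frac{dr}{r}.
\]

\begin{lem}\label{lem:log}
There is a polynomial $p$ of degree at most $2l-1$, with $p(0)=0$, such that for every $\nu\in\mathbb C\setminus[1,\infty)$,
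\[
\big|\Im\big(\Log(1-\nu)+p(\nu)\big)\big|\leq6\pi\kappa E(\nu),\qquad
\Re\big(\Log(1-\nu)+p(\nu)\big)\leq9.3\,\kappa E(\nu).
\]
\end{lem}

We also use Theorem~\ref{thm:modes}, whose proof in Section~\ref{sec:estimate} is independent of the present section.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\zeta\in\mathbb C^+$. By~\eqref{eq:T}, a diagonal block of $T^k$ is a sum over closed non-backtracking walks of length $k$. Such a walk contains a cycle of length at most $k$. Hence $\sum_s\nu_s^k=\tr T^k=0$ for $1\leq k\leq2l+1$, and so $\sum_sp(\nu_s)=0$. Lemma~\ref{lem:branch} then gives
\begin{equation}\label{eq:sum}
\tr\Log(J-\zeta I)-\Phi(\zeta)=\sum_s\big(\Log(1-\nu_s)+p(\nu_s)\big).
\end{equation}
We apply Theorem~\ref{thm:modes} with coefficients $c_kr^k$ and integrate over $r$:
\[
\sum_sE(\nu_s)\leq4n\sum_{k=1}^lc_k^2\int_0^1r^{2k-1}dr=4n\sum_{k=1}^l\frac{c_k^2}{2k}=\frac{4n}{l(l+1)}.
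\]
Therefore $\kappa\sum_sE(\nu_s)\leq8n/(3l)$. Inserting Lemma~\ref{lem:log} into~\eqref{eq:sum} gives~\eqref{eq:im} and~\eqref{eq:re}. The case $\zeta=0$ follows by continuity.

Now let $t$ be neither an eigenvalue of $J$ nor an atom of $\tilde\mu$. As $\eta\downarrow0$, the bounded function $-\Im\Log(x-t-\mathrm i\eta)/\pi$ tends to $1$ for $x<t$ and to $0$ for $x>t$. By Lemma~\ref{lem:det} and dominated convergence, \eqref{eq:im} gives $|F(t)-\tilde F(t)|\leq16n/l$. Only countably many values of $t$ were excluded, and both functions are right-continuous. This proves~\eqref{eq:main}.
\end{proof}

\subsection{Proofs of the Corollaries}\label{sub:cor}

\begin{proof}[Proof of Corollary~\ref{cor:short}]
Let $n'=\sum_{i:\,l_i<l}n_i$. Let $J_0$ be the principal submatrix of $J$ on the nodes with $l_i\geq l$, and let $F_0$ and $\tilde F_0$ be its counts. In the graph of $J_0$ every node has loop-free depth at least $l$. So $|F_0-\tilde F_0|\leq16n/l$ by Remark~\ref{rem:sym}. Cauchy interlacing gives $0\leq F-F_0\leq n'$. It remains to show that $0\leq\tilde F-\tilde F_0\leq n'$.

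Every finite graph has finite covers whose shortest cycle is arbitrarily long (see the proof of \cite[Lemma~2.3]{BGM}). Lift $J$ and $J_0$ to such a cover, with $k$ sheets. The acyclic counts of the lifts are $k\tilde F$ and $k\tilde F_0$. By interlacing, the difference of their eigenvalue counts lies in $[0,kn']$. We apply~\eqref{eq:main} to both lifts, divide by $k$, and let the length of the shortest cycle tend to infinity. This gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
Let $0<\Theta_i\leq S_i$, and take $\Theta_i^{1/2}x_i$ as the state of node $i$. In these coordinates each self information matrix is at least $I$, so $F$ and $\tilde F$ vanish on $(-\infty,1)$. Using $1/x=\int_x^\infty t^{-2}dt$, Lemma~\ref{lem:conv} and~\eqref{eq:main}, we get
\[
\Big|\sum_i\tr\Theta_i(\mathrm{Cov}_i^{\mathrm{WLS}}-\Sigma_i)\Big|
=\Big|\int_1^\infty\frac{F(t)-\tilde F(t)}{t^2}\,dt\Big|\leq\frac{16n}{l}.
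\]
By continuity, the bound holds for all $0\leq\Theta_i\leq S_i$. Take $\Theta_i=S_i^{1/2}\Pi_iS_i^{1/2}$, where $\Pi_i$ is first the positive and then the negative spectral projection of $S_i^{1/2}(\mathrm{Cov}_i^{\mathrm{WLS}}-\Sigma_i)S_i^{1/2}$. Adding the two bounds gives the result.
\end{proof}

\section{Analysis of the State Estimate Recursion}\label{sec:estimate}

The matrix $B(0)$ governs the convergence of the state estimates~\cite{Du,MSFS}. In this section we bound the eigenvalues of $B(\zeta)$ collectively. We do not assume or claim that this matrix is stable.

\subsection{Main Result}

\begin{thm}\label{thm:modes}
Suppose that every node has loop-free depth at least $l\geq1$. Let $\zeta\in\mathbb C^+\cup\{0\}$, and let $\nu_s$ be the eigenvalues of $B(\zeta)$. Then, for all $c_1,\dots,c_l\in\mathbb C$,
\begin{equation}\label{eq:modes}
\sum_s\Big|\sum_{k=1}^lc_k\nu_s^k\Big|^2\leq4n\sum_{k=1}^l|c_k|^2 .
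\end{equation}
\end{thm}

\begin{rem}
Taking a single coefficient gives $\sum_s|\nu_s|^{2l}\leq4n$. So, at any SNR, at most $4nr^{-2l}$ modes of the estimate recursion have modulus $r$ or more. Since $\log x\leq x^{2l}/(2el)$, we also have
\[
\sum_{|\nu_s|>1}\log|\nu_s|\leq\frac{2n}{el}.
\]
The dimension of $B$ is $\sum_id_in_i$, but the degrees do not appear in these bounds.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:modes}}

By continuity we may assume that $\zeta\in\mathbb C^+$. We will use Schur's inequality: the sum of the squared moduli of the eigenvalues of a matrix is at most its squared Frobenius norm. Applied to a polynomial in $T$ itself, this would cost a factor of the degree. We avoid that loss by writing $T=UV$ and applying the inequality to a polynomial in $VU$. The proof has three parts.

\subsubsection{Normalization}

Let $\Gamma_i=-\Im X_i=(\Im\zeta)I+\sum_j\Im Y_{j\to i}$, and put
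\[
W_{ij}=\Gamma_i^{-1/2}(\Im Y_{j\to i})\Gamma_i^{-1/2},\qquad D_{ij}=I-W_{ij}.
\]
Then $W_{ij}\geq0$, $\sum_jW_{ij}<I$ and $0<D_{ij}\leq I$. For the rest of this section we replace $\rho_{ij}$ by $\Gamma_i^{1/2}\rho_{ij}\Gamma_j^{-1/2}$ in~\eqref{eq:T}. This is a similarity transformation of $T$. Since $-\Im X_{i\to j}=\Gamma_i-\Im Y_{j\to i}$, the conservation law~\eqref{eq:flux} becomes
\[
\rho_{ij}^*D_{ij}\rho_{ij}=W_{ji}.
\]
For a vector $m=(m_{ij})$, write $y_{ij}=\rho_{ij}m_{ji}$ and define the seminorm
\begin{equation}\label{eq:semi}
|m|_W^2=\sum_i\sum_{j\in\mathcal N_i}m_{ij}^*W_{ij}m_{ij}=\sum_i\sum_{j\in\mathcal N_i}y_{ij}^*D_{ij}y_{ij}.
\end{equation}

\subsubsection{A factorization}

Let $\mathcal E$ be the Euclidean space of vectors $(a,b)$ with entries $a_i\in\mathbb C^{n_i}$ and $b_{ij}\in\mathbb C^{n_i}$, $j\in\mathcal N_i$. We say that these entries are \emph{located at} node $i$. Define $Vm=(a,b)$ by
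\[
a_i=\sum_{j\in\mathcal N_i}D_{ij}y_{ij},\qquad b_{ij}=D_{ij}^{1/2}y_{ij},
\]
and define $U$ on $\mathcal E$ by
\[
\big(U(a,b)\big)_{ik}=a_i+\sum_{j\in\mathcal N_i}(W_{ij}-\delta_{jk}I)D_{ij}^{-1/2}b_{ij},
\]
where $\delta_{jk}$ is the Kronecker symbol. Since $D_{ij}+W_{ij}=I$, we have $(UVm)_{ik}=\sum_jy_{ij}-y_{ik}$. Hence $T=UV$.

We claim that, with $e$ ranging over the standard basis of $\mathcal E$,
\begin{equation}\label{eq:U}
\sum_e|Ue|_W^2\leq2n.
\end{equation}
The basis vectors belonging to $a_i$ contribute $\sum_k\tr W_{ik}\leq n_i$. For those belonging to $b_{ij}$, note that
\begin{align*}
\sum_k(W_{ij}-\delta_{jk}I)W_{ik}(W_{ij}-\delta_{jk}I)
&=W_{ij}\Big(\sum_kW_{ik}\Big)W_{ij}-2W_{ij}^2+W_{ij}\\
&\leq W_{ij}-W_{ij}^2=D_{ij}^{1/2}W_{ij}D_{ij}^{1/2}.
\end{align*}
So they contribute at most $\tr W_{ij}$. The sum of this over $j$ is at most $n_i$, which proves~\eqref{eq:U}.

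\subsubsection{Propagation inside an acyclic neighbourhood}

Call $m$ \emph{thin} if, for each node $i$, at most one of the entries $m_{ji}$, $j\in\mathcal N_i$, is nonzero. For a thin vector,
\begin{equation}\label{eq:thin}
|Tm|_W\leq|m|_W,\qquad \|Vm\|^2\leq2|m|_W^2 .
\end{equation}
Indeed, suppose that only $y=y_{ij}$ is nonzero at node $i$. This node contributes
\[
\sum_{k\neq j}y^*W_{ik}y\leq y^*D_{ij}y
\]
to $|Tm|_W^2$, and it contributes $y^*(D_{ij}^2+D_{ij})y\leq2y^*D_{ij}y$ to $\|Vm\|^2$. Summing over the nodes and using~\eqref{eq:semi} gives~\eqref{eq:thin}.

Let $e$ be a basis vector located at node $i$. Then $Ue$ is supported on the directed edges that leave $i$. Hence $T^{k-1}Ue$ is supported on the last edges of the non-backtracking walks of length $k$ from $i$, and
\[
(VU)^ke=VT^{k-1}Ue
\]
is located at the endpoints of those walks.

Distinct non-backtracking walks from $i$ of length at most $l$ have distinct endpoints, because otherwise $\mathcal G$ would have a cycle of length at most $2l$. This has two consequences for $1\leq k\leq l$. Each vector $T^{k-1}Ue$ is thin, and the vectors $(VU)^ke$ are mutually orthogonal. By~\eqref{eq:thin},
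\[
\Big\|\sum_{k=1}^lc_k(VU)^ke\Big\|^2=\sum_{k=1}^l|c_k|^2\,\|VT^{k-1}Ue\|^2\leq2|Ue|_W^2\sum_{k=1}^l|c_k|^2 .
\]
Summing over $e$ and using~\eqref{eq:U}, we obtain
\[
\Big\|\sum_{k=1}^lc_k(VU)^k\Big\|_F^2\leq4n\sum_{k=1}^l|c_k|^2 .
\]
The matrices $VU$, $UV$ and $B$ have the same nonzero eigenvalues, with the same multiplicities. Zero eigenvalues do not contribute to~\eqref{eq:modes}. Schur's inequality now completes the proof. \qed

\section{Examples}\label{sec:examples}

The following examples show which features of the results cannot be improved. All noise covariances are identities.

\paragraph{The order $n/l$ in~\eqref{eq:main} is optimal.}
Take a ring of $g=2l+2$ nodes, so that every loop-free depth equals $l$. Let $x_i\in\mathbb R^h$ and
\[
z_i=\sqrt\varepsilon\,x_i+v_i,\qquad z_{i,i+1}=x_i-x_{i+1}+v_{i,i+1}.
\]
For $0<k<g/2$, the eigenvalue $\varepsilon+2-2\cos(2\pi k/g)$ of $J$ has multiplicity $2h$. The acyclic graph is an infinite line. So $\tilde\mu/n$ is the distribution of $\varepsilon+2-2\cos\theta$ for uniform $\theta$, and $\tilde F$ is continuous. Therefore
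\[
\sup_t|F(t)-\tilde F(t)|\geq h=\frac{n}{2l+2}.
\]

\paragraph{The order $n/l$ in~\eqref{eq:re} is optimal, and the bound is one-sided.}
For the same ring, as $\varepsilon\to0$,
\[
\Phi(0)\to\frac{n}{2\pi}\int_0^{2\pi}\log(2-2\cos\theta)\,d\theta=0,
\]
while $\det J\to0$. So $\log\det J-\Phi(0)$ has no lower bound in terms of $n$ and $l$. Now replace the difference by a sum in one joint measurement. This leaves $\tilde\mu$ unchanged, since signs on a line can be removed by changing the signs of the states. The matrix of the joint measurements now has determinant $\pm2^h$. Hence
\[
\log\det J-\Phi(0)\to h\log4=\frac{n\log2}{l+1}.
\]

\paragraph{There is no version of~\eqref{eq:main} at a single node.}
Take $h=1$ and a real unit vector $\psi$ with nonzero entries. Let the joint measurements on the ring observe $x_i/\psi_i-x_{i+1}/\psi_{i+1}$. Then $J\psi=\varepsilon\psi$, and the spectral measure of $J$ at node $1$ gives mass $\psi_1^2$ to $(-\infty,\varepsilon]$. On the infinite line we have $\tilde J_1\geq\varepsilon I$. An eigenvector for $\varepsilon$ would be periodic, so it could not be square-summable. Hence $\tilde\mu_1((-\infty,\varepsilon])=0$. For every $l$, the discrepancy $\psi_1^2$ can be made arbitrarily close to $1$.

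\paragraph{The constant $4$ in~\eqref{eq:modes} is optimal for $l=1$.}
Let $J-cI$ be the adjacency matrix of the complete bipartite graph $K_{d,d}$, with $d\geq2$ and $c$ as in Remark~\ref{rem:sym}. As $\zeta\to c$ vertically, $X_{i\to j}\to-\mathrm i\sqrt{d-1}$. The unweighted non-backtracking matrix of $K_{d,d}$ has $2$ eigenvalues of modulus $d-1$, $4(d-1)$ of modulus $\sqrt{d-1}$, and $2(d-1)^2$ of modulus $1$. So $\sum_s|\nu_s|^2\to8(d-1)$, while $4n=8d$.

\section{Conclusions}\label{sec:conclusion}

If all nodes have loop-free depth at least $l$, then the acyclic graph behind the distributed WLS algorithm gives every eigenvalue count of the centralized information matrix to within $16n/l$. This holds for all measurement weights, node degrees and state dimensions, and the order is optimal. It complements the exponential node-wise bounds of~\cite{Sui}, which need conditions on the system parameters.

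We have not optimized the constants $16$ and $25$, and~\eqref{eq:main} is informative only for $l>16$. By the ring example, the best constant in~\eqref{eq:main} is at least $1/2$. Its value remains open.

\appendix

\section{Proof of Lemma~\ref{lem:conv}}

Put $Y_{j\to i}(N)=S_{ij}-Q_{j\to i}(N)$ and $X_{i\to j}(N)=Q_{i\setminus j}+S_{ij}$, with $Q_{i\setminus j}$ taken at step $N$. If $Q_{i\setminus j}$ and $X_{i\to j}(N)$ are invertible, then so is $R_{i\to j}$. The matrix inversion lemma then gives
\[
Y_{i\to j}(N)=J_{ji}X_{i\to j}(N)^{-1}J_{ij},\qquad
C_{ji}^TR_{i\to j}^{-1}C_{ij}Q_{i\setminus j}^{-1}=J_{ji}X_{i\to j}(N)^{-1}.
\]
Invertibility follows by induction on $N$. For $\zeta=0$ all the matrices $Q_{j\to i}(N)$ are positive semi-definite, and for $\zeta\in\mathbb C^+$ they satisfy $\Im Q_{j\to i}(N)\leq0$. We also have
\[
X_{i\to j}(N)=J_{ii}-\zeta I-\sum_{k\in\mathcal N_i\setminus j}Y_{k\to i}(N-1),\qquad Y_{k\to i}(0)=S_{ik}.
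\]

This recursion is block Gaussian elimination from the leaves of a tree. Hence $X_{i\to j}(N)^{-1}$ is the root block of $(\tilde J^{(N)}-\zeta I)^{-1}$. Here $\tilde J^{(N)}$ is obtained by restricting $\tilde J_{i\to j}$ to the first $N$ layers and removing the contribution of the joint measurements that lead to the next layer. Extend $\tilde J^{(N)}$ by $s_0I$ on the remaining layers. These operators are self-adjoint, uniformly bounded and at least $s_0I$, and they converge strongly to $\tilde J_{i\to j}$. Their resolvents at $\zeta$ therefore converge strongly, so $X_{i\to j}(N)\to X_{i\to j}$. The remaining claims follow from the displayed identities and~\eqref{eq:fixed}. \qed

\section{Proof of Lemma~\ref{lem:det}}

From~\eqref{eq:fixed} we obtain
\begin{equation}\label{eq:node}
\sum_{j\in\mathcal N_i}X_{i\to j}-(d_i-1)X_i=J_{ii}-\zeta I,
\end{equation}
and, for each edge,
\begin{equation}\label{eq:edge}
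Z_{ij}\begin{bmatrix}I&\rho_{ij}\\ \rho_{ji}&I\end{bmatrix}=\begin{bmatrix}X_i&0\\0&X_j\end{bmatrix}.
\end{equation}
By~\eqref{eq:edge}, the diagonal blocks of $Z_{ij}^{-1}$ are $X_i^{-1}$ and $X_j^{-1}$. We differentiate~\eqref{eq:Phi} with respect to $\zeta$ and use~\eqref{eq:node}:
\[
\Phi'(\zeta)=\sum_i\tr X_i^{-1}\Big(\sum_{j\in\mathcal N_i}X_{i\to j}'-(d_i-1)X_i'\Big)
=-\sum_i\tr X_i^{-1}=-\int\frac{d\tilde\mu(x)}{x-\zeta}.
\]
So the two sides of the first identity have the same derivative. Both equal $n\Log(-\zeta)+o(1)$ as $\zeta\to\mathrm i\infty$, so they agree.

For the second identity, define $(Km)_{ij}=\rho_{ij}m_{ji}$ and $(Px)_{ij}=x_i$. Then $T=PP^TK-K$. The matrix $I+K$ has one diagonal block for each edge, namely the second factor on the left of~\eqref{eq:edge}. Hence
\[
\det(I+K)=\frac{\prod_i(\det X_i)^{d_i}}{\prod_{\text{edges}}\det Z_{ij}}=e^{-\Phi(\zeta)}\prod_i\det X_i .
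\]
Sylvester's determinant identity gives
\[
\det(I-T)=\det(I+K)\,\det\big(I-P^TP+P^T(I+K)^{-1}P\big).
\]
Multiply the last matrix on the left by $\diag(X_i)$. By~\eqref{eq:edge}, the product is $\diag((1-d_i)X_i)$ plus the sum of the matrices $Z_{ij}$, each placed in the rows and columns of its two nodes. By~\eqref{eq:node}, this equals $J-\zeta I$. Thus $\det(I-B)=\det(I-T)=e^{-\Phi(\zeta)}\det(J-\zeta I)$. \qed

\section{Proof of Lemma~\ref{lem:branch}}

Suppose that $m=\beta Tm$ with $0<\beta\leq1$. We show that $m=0$. Put $y_{ij}=\beta\rho_{ij}m_{ji}$ and $\xi_i=\sum_jy_{ij}$, so that $\xi_i=m_{ij}+y_{ij}$ for every $j\in\mathcal N_i$. Define
\[
f_{ij}=X_im_{ij}-X_{i\to j}\xi_i=-Y_{j\to i}m_{ij}+\beta J_{ij}m_{ji}.
\]
Since $\sum_jm_{ij}=(d_i-1)\xi_i$, identity~\eqref{eq:node} gives $\sum_jf_{ij}=-(J_{ii}-\zeta I)\xi_i$. Therefore
\begin{equation}\label{eq:energy}
\sum_i\sum_{j\in\mathcal N_i}\Im(\xi_i^*f_{ij})=(\Im\zeta)\sum_i\|\xi_i\|^2 .
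\end{equation}

We now evaluate the left side edge by edge. Fix an edge $(i,j)$, and write $u=m_{ij}$, $v=m_{ji}$, $G=X_{i\to j}^{-1}$ and $H=X_{j\to i}^{-1}$. Then $\xi_i=u-\beta GJ_{ij}v$ and $\xi_j=v-\beta HJ_{ji}u$, so
\begin{align*}
\xi_i^*f_{ij}&=-u^*Y_{j\to i}u-\beta^2v^*Y_{i\to j}^*v+\beta\big(u^*J_{ij}v+v^*J_{ji}G^*J_{ij}HJ_{ji}u\big),\\
\xi_j^*f_{ji}&=-v^*Y_{i\to j}v-\beta^2u^*Y_{j\to i}^*u+\beta\big(v^*J_{ji}u+u^*J_{ij}H^*J_{ji}GJ_{ij}v\big).
\end{align*}
The two expressions in parentheses are complex conjugates of each other. Hence
\[
\Im(\xi_i^*f_{ij}+\xi_j^*f_{ji})=-(1-\beta^2)\big(u^*(\Im Y_{j\to i})u+v^*(\Im Y_{i\to j})v\big)\leq0 .
\]
Together with~\eqref{eq:energy}, this forces $\xi_i=0$ for every $i$. On each edge we then have
\[
\begin{bmatrix}X_{i\to j}&-\beta J_{ij}\\-\beta J_{ji}&X_{j\to i}\end{bmatrix}\begin{bmatrix}u\\v\end{bmatrix}=0.
\]
This matrix has negative definite imaginary part, so $u=v=0$. Thus $B(\zeta)$ has no eigenvalue in $[1,\infty)$.

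It follows that $\sum_s\Log(1-\nu_s)$ is continuous on $\mathbb C^+$. The same is true of $\tr\Log(J-\zeta I)-\Phi(\zeta)$. By Lemma~\ref{lem:det}, the two functions have the same exponential, so their difference is constant. As $\zeta\to\mathrm i\infty$ we have $B(\zeta)\to0$, and both functions tend to $0$. Hence they are equal. \qed

\section{Proof of Lemma~\ref{lem:log}}

Let $w(u)=q(u)^2/u=\sum_{k=1}^{2l-1}w_ku^k$. By~\eqref{eq:q}, we have $w_k\geq0$, $\sum_kw_k=1$ and $\sum_kkw_k=2\kappa-1$. Define
\[
p(\nu)=\int_0^\nu\frac{1-w(u)}{1-u}\,du .
\]
Since $w(1)=1$, this is a polynomial of degree at most $2l-1$, and $p(0)=0$. For $\nu\notin[1,\infty)$, integration along the segment $[0,\nu]$ gives
\begin{equation}\label{eq:rem}
\Log(1-\nu)+p(\nu)=-\int_0^\nu\frac{w(u)}{1-u}\,du,\qquad \int_{[0,\nu]}|w(u)|\,|du|=E(\nu).
\end{equation}
Put $\epsilon=1/(6\kappa)\leq1/6$, and let $\Delta$ be the disc $|1-u|<\epsilon$.

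\emph{Step 1: outside the disc.} The part of the segment outside $\Delta$ contributes at most $E(\nu)/\epsilon=6\kappa E(\nu)$ in modulus to the first integral in~\eqref{eq:rem}. If the segment misses $\Delta$, the lemma follows. Assume from now on that it meets $\Delta$.

\emph{Step 2: inside the disc.} The part inside $\Delta$ runs from a point $u_1$ with $|1-u_1|=\epsilon$ to a point $u_2$ with $0<|1-u_2|\leq\epsilon$. Its contribution is
\[
\big(\Log(1-u_2)-\Log(1-u_1)\big)+\big(p(u_2)-p(u_1)\big).
\]
The first term has non-positive real part. Its imaginary part is the angle that a segment subtends at $1$, so it is at most $\pi$ in modulus. On $\Delta$,
\[
|p'(u)|=\Big|\sum_kw_k(1+u+\dots+u^{k-1})\Big|\leq(2\kappa-1)(1+\epsilon)^{2l-2}\leq2\kappa e^{1/2},
\]
because $2l-2\leq3\kappa$. The second term therefore has modulus at most $4\kappa\epsilon e^{1/2}=\frac23e^{1/2}<1.1$.

\emph{Step 3: a lower bound for $E(\nu)$.} Since the segment meets $\Delta$, we have $\nu=|\nu|e^{\mathrm i\theta}$ with $|\nu|\geq1-\epsilon$ and $|\theta|\leq\arcsin\epsilon\leq4\epsilon/3$. As $(l-1)/2\leq3\kappa/4$, this gives $(l-1)|\theta|/2\leq1/6$. For $r>0$,
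\[
|q(re^{\mathrm i\theta})|\geq\Re\big(e^{-\mathrm i(l+1)\theta/2}q(re^{\mathrm i\theta})\big)\geq\cos(1/6)\,q(r)\geq\cos(1/6)\,r^\kappa .
\]
The last step is the weighted inequality of arithmetic and geometric means. Bernoulli's inequality gives $(1-\epsilon)^\kappa\geq5/6$. Hence
\[
E(\nu)\geq\cos^2(1/6)\int_0^{1-\epsilon}r^{2\kappa-1}dr\geq\frac{35}{36}\cdot\frac{25}{36}\cdot\frac1{2\kappa}\geq\frac1{3\kappa}.
\]

Thus $1\leq3\kappa E(\nu)$. Combining this with Steps 1 and 2, the imaginary part of $\Log(1-\nu)+p(\nu)$ has modulus at most
\[
\big(6+3(\pi+1.1)\big)\kappa E(\nu)\leq6\pi\kappa E(\nu),
\]
and its real part is at most $(6+3.3)\kappa E(\nu)$. \qed

\end{document}
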